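\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\defeq}{\stackrel{\mbox{\tiny{def}}}{=}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{SMML estimators for concentrated priors \\ and sphere packings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strict minimum message length (SMML) estimator can choose the number of its regions as well as their shapes. This paper asks how many it chooses when there is almost nothing to estimate. For a $d$-dimensional normal mean, $d\ge2$, and a rotation-invariant prior of radius $\varepsilon\to0$, the number is shown to diverge like $(\sqrt{\log(1/\varepsilon)}/\varepsilon)^{d-1}$. The leading constant is an explicit multiple of the optimal sphere-packing density of $\R^{d-1}$, because all assertions but one form an asymptotically optimal spherical code. For a normal prior, the same density determines the number of facets of the central region, and in both cases it determines the code length saved. In the plane we go further: for bounded priors of small radius, every SMML partition is exactly a regular polygon surrounded by congruent truncated sectors.
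\end{abstract}

\section{Introduction}

Minimum message length inference \cite{wallace_boulton,wallace} judges an estimate by the length of a message which first states the estimate and then uses it to encode the data. An estimator which minimizes the expected length exactly is called a strict minimum message length (SMML) estimator. For a normal mean, this is the same thing as an optimal entropy-constrained vector quantizer \cite{chou} with a particular Lagrange multiplier.

SMML estimators can be calculated for some $1$-dimensional problems \cite{farr,dowty1}. In higher dimensions, Dowty \cite{dowty2} used the first and second variations of the code length to show that the regions are convex polytopes and to bound the distance between neighbouring assertions. He also computed a planar example with a normal prior, which he could only call a `likely' SMML estimator. The number of regions is an input in that work. When it is left free, Gy\"orgy, Linder, Chou and Betts \cite{glcb} showed that an optimum exists and gave tail conditions under which the number is finite or infinite. More detailed descriptions concern diffuse priors or large samples \cite{wallace,makalic}, where the problem becomes one of high-resolution quantization in $\R^d$ \cite{gray}. For the opposite limit, the closest work we know is Marco and Neuhoff's analysis of low-rate scalar quantizers for a normal source \cite{marco}.

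This paper studies that opposite limit in every dimension $d\ge2$. A prior concentrated at one point needs only one region, so one might expect a nearly concentrated prior to need few. We show instead that the number of regions tends to infinity, and that their arrangement solves the sphere-packing problem in $\R^{d-1}$ asymptotically.

Section \ref{S:review} sets up the problem and Section \ref{S:half} calculates the code length saved by one remote assertion. Section \ref{S:assertions} shows that there is a central assertion surrounded by a thin shell of well-separated ones. Section \ref{S:number} counts these and proves the main result, Theorem \ref{T:main}. Section \ref{S:plane} then determines the exact shape of the SMML estimator in the plane for bounded priors (Theorem \ref{T:plane}), and Section \ref{S:summary} is a summary. Two calculations are postponed to Appendix \ref{S:proofs}.

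\section{SMML estimators for a normal mean}
\label{S:review}

Fix $d\ge2$ and let $X=\theta+Z$, where $Z\sim N_d(0,I)$ is independent of $\theta$. Let $r$ be the marginal density of $X$. We consider two kinds of prior.
\begin{itemize}
\item The \emph{normal prior} is $\theta\sim N_d(0,\varepsilon^2I)$.
\item A \emph{bounded prior} is $\theta=\varepsilon Y$, where $Y$ has a fixed rotation-invariant distribution and $\|Y\|$ has essential supremum $1$. The Jeffreys prior truncated to a ball of radius $\varepsilon$ is an example.
\end{itemize}
Put $\ell\defeq\log(1/\varepsilon)$ and
$$R_0\defeq\begin{cases}\sqrt{2\ell}/\varepsilon&\mbox{(normal prior)}\\ \ell/\varepsilon&\mbox{(bounded prior),}\end{cases}
\qquad \kappa\defeq\frac{\ell}{R_0^2}=\varepsilon^{2+o(1)},\qquad \omega\defeq\frac{4\sqrt\ell}{R_0}.$$
All limits are as $\varepsilon\to0$, and $\varepsilon$ is always assumed small. The positive constants $c,C$ may change from line to line. They, and all error terms, depend only on $d$ and the distribution of $Y$, and not on the estimator or region under discussion. We write $a\asymp a'$ if $c\le a/a'\le C$, and we call a quantity \emph{negligible} if it is $O(\varepsilon^k)$ for every $k$.

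We need two simple facts about these priors. First, let $K(\rho)\defeq\log\E\exp(\rho\,\theta\cdot e)$ for a unit vector $e$. Then $K$ is increasing for $\rho\ge0$ and $K(\rho)\le\varepsilon^2\rho^2/2$. For a bounded prior we also have $K(\rho)\le\varepsilon\rho$. So in both cases $K(R_0)\le\ell$ and $K(3R_0)=O(\ell)$.

Second, let $X^\perp$ be the component of $X$ orthogonal to $e$ and let $e'\perp e$ be a unit vector. For fixed $a>0$, uniformly in the value of $X\cdot e$,
\begin{equation}\label{E:transverse}
\varepsilon^{a^2/2+o(1)}\le\Prob\big(X\cdot e'\ge a\sqrt\ell\mid X\cdot e\big)
\le\Prob\big(\|X^\perp\|\ge a\sqrt\ell\mid X\cdot e\big)\le\varepsilon^{a^2/2+o(1)}.
\end{equation}
Indeed, for the normal prior $X^\perp$ is normal and independent of $X\cdot e$. For a bounded prior it is within $\varepsilon$ of $Z^\perp$, which is independent of $X\cdot e$.

As in \cite{dowty2}, an estimator consists of a partition of $\R^d$ into regions $U_i$ of positive measure, assertions $\htheta_i\in\R^d$, and coding probabilities $q_i>0$ with sum $1$. We allow any finite or countable measurable partition. If $f(x|\theta)$ is the $N_d(\theta,I)$ density then the expected code length is
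$I_1=-\sum_i\int_{U_i}r(x)\log(q_if(x|\htheta_i))\,dx$. Define
$$\lambda_i(x)\defeq\log q_i+x\cdot\htheta_i-\tfrac12\|\htheta_i\|^2,\qquad
G\defeq\sum_i\int_{U_i}\lambda_i\,r\,dx.$$
Then $I_1=-\E\log f(X|0)-G$, so $G$ is the \emph{saving} over the best one-region estimator. An \emph{SMML estimator} is one which maximizes $G$, with no restriction on the number of regions. After optimizing the $q_i$, $I_1$ is a constant plus the entropy of the partition plus half the mean squared distance from $X$ to its assertion. This functional attains its minimum whenever $X$ has a finite second moment \cite{glcb}, so SMML estimators exist.

From now on we fix an SMML estimator and write
$$\rho_i\defeq\|\htheta_i\|,\qquad m_i\defeq\lambda_i(\htheta_i)=\log q_i+\tfrac12\rho_i^2.$$

\begin{lemma}\label{L:basic}
Under $r$, the region $U_i$ has mass $q_i$ and centre of mass $\htheta_i$, so $G=\sum_iq_im_i$. Up to a null set, $U_i=\{x\mid\lambda_i(x)\ge\lambda_j(x)\mbox{ for all }j\}$. For $i\ne j$,
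\begin{equation}\label{E:merge}
\lambda_j(\htheta_j)-\lambda_i(\htheta_j)=\log(q_j/q_i)+\tfrac12\|\htheta_i-\htheta_j\|^2\ge1,
\end{equation}
and hence $\|\htheta_i-\htheta_j\|\ge\sqrt2$. Lastly, for any points $v_k$ and summable weights $w_k>0$,
\begin{equation}\label{E:compare}
G\ge\E\max_k\left(\log w_k+X\cdot v_k-\tfrac12\|v_k\|^2\right)-\log\sum_kw_k.
\end{equation}
\end{lemma}

\begin{proof}
The first two statements are Wallace's conditions \cite{wallace}; see also \cite[Lemma 1 and Theorem 4]{dowty2}. They come from optimizing the probabilities, the assertions or the partition with the other two held fixed, which works equally well for countably many regions. Merging $U_j$ into $U_i$, with assertion $\htheta_i$ and coding probability $q_i+q_j$, changes $G$ by
$$(q_i+q_j)\log(1+q_j/q_i)-q_j\big(\lambda_j(\htheta_j)-\lambda_i(\htheta_j)\big).$$
This cannot be positive and its first term is at least $q_j$, which gives (\ref{E:merge}). Adding (\ref{E:merge}) to the same inequality with $i$ and $j$ exchanged gives the separation. The right-hand side of (\ref{E:compare}) is the saving of an estimator with assertions $v_k$ and coding probabilities proportional to $w_k$.
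\end{proof}

We take $U_i$ to be exactly the closed convex set in Lemma \ref{L:basic}.

\section{Cutting off a half-space}
\label{S:half}

We begin with two bounds which apply to any candidate region.

\begin{lemma}\label{L:tilt}
Let a set $U$ have mass $q>0$ and a centre of mass of norm $\rho$, and put $m=\log q+\rho^2/2$. Then
$$m\le K(\rho)+1-\log(\sqrt{2\pi}\rho)\qquad\mbox{and}\qquad m\le K(\rho)-e^{-8}(1-q)^2.$$
\end{lemma}

\begin{proof}
Let $v$ be the centre of mass and $T=v\cdot(X-v)$. Let $\tilde\Prob$ be the probability measure with density $\exp(v\cdot X-K(\rho)-\rho^2/2)$ relative to $\Prob$. Since $q=\E[1+T;X\in U]$,
$$e^{m-K(\rho)}=\tilde\E[(1+T)e^{-T};X\in U].$$
Under $\tilde\Prob$, $Z$ is $N_d(v,I)$ and is still independent of $\theta$, so the density of $T$ is at most $1/(\sqrt{2\pi}\rho)$. The first bound follows from $\int_{-1}^\infty(1+s)e^{-s}ds=e$, and it implies the second when $\rho\ge2$. When $\rho<2$, we use $(1+s)e^{-s}\le1$ to get $e^{m-K(\rho)}\le1-\tilde\Prob(X\notin U)$. By the Cauchy--Schwarz inequality,
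$$(1-q)^2\le\tilde\Prob(X\notin U)\,\E e^{v\cdot X}\,\E e^{-v\cdot X}\le e^8\,\tilde\Prob(X\notin U),$$
and the second bound follows.
\end{proof}

Now consider the half-space $\{x\cdot e>t\}$ for a unit vector $e$. Let $X_1=X\cdot e$, let $r_1$ be its density, and define
$$p(t)=\Prob(X_1>t),\qquad \mu(t)=\E[X_1\mid X_1>t],\qquad m(t)=\log p(t)+\tfrac12\mu(t)^2,$$
$$g(t)=p(t)(m(t)-1),\qquad z(t)=r_1(t)/p(t),\qquad \beta(t)=\E[\theta\cdot e\mid X_1=t].$$
For large $t$, the estimator whose regions are this half-space and its complement saves $g(t)+O(p(t)^2\mu(t)^2)$. The next lemma finds where the cut should be made. A remote threshold of this kind also underlies the scalar analysis in \cite{marco}.

\begin{lemma}\label{L:half}
The following hold uniformly for $t\in[R_0/2,3R_0]$.
\begin{enumerate}
\item[(a)] Given $X_1>t$, the density of $t(X_1-t)$ at $s>0$ is at most $2e^{-s/2}$, and it tends to $e^{-s}$ uniformly for bounded $s$. In particular $\mu(t)-t\sim1/t$.
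\item[(b)] $m'(t)\sim t-z(t)\sim\beta(t)\asymp\ell/R_0$. For a bounded prior, $\beta(t)\sim\varepsilon$.
\item[(c)] There is a unique $R$ in this interval with $m(R)=1$, and $R\sim R_0$.
\item[(d)] Let $t_*$ maximize $g$ on this interval, and let $p_*,\mu_*,m_*,g_*$ be the values at $t_*$. Then
$$t_*-R\asymp1/R,\qquad p_*\asymp e^{-R^2/2},\qquad g_*\asymp\kappa p_*,\qquad m_*=\mu_*(\mu_*-t_*).$$
\end{enumerate}
\end{lemma}

\begin{proof}
This is proved in Appendix \ref{S:proofs}.
\end{proof}

By (d), the assertion $\mu_*e$ with weight $p_*$ corresponds to the affine function
\begin{equation}\label{E:trial}
\lambda^e(x)\defeq\log p_*+\mu_*\,x\cdot e-\tfrac12\mu_*^2=\mu_*(x\cdot e-t_*),
\qquad\mbox{and}\qquad \E\,\lambda^e(X)^+=p_*+g_*,
\end{equation}
where $a^+=\max(a,0)$. So this assertion costs $p_*$ in (\ref{E:compare}) and earns only a fraction $\varepsilon^{2+o(1)}$ more. It therefore cannot afford to lose a larger fraction of its half-space to its neighbours, and (\ref{E:transverse}) suggests that it needs a clear transverse radius of $2\sqrt\ell$. This is the source of the packing problem.

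\section{The assertions of an SMML estimator}
\label{S:assertions}

Label the regions so that $q_0$ is the largest coding probability, and put $b\defeq|\log q_0|+\|\htheta_0\|$.

\begin{lemma}\label{L:centre}
The quantity $b$ is negligible, and $\rho_j>R_0$ for all $j\ne0$. Also, for all $\rho\ge0$,
\begin{equation}\label{E:tail}
\sum_{j:\,\rho_j\ge\rho}q_j(1+\rho_j^2)\le Ce^{-\rho^2/4}.
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{L:tilt} gives $m_j\le\varepsilon^2\rho_j^2/2$, so $q_j\le e^{-\rho_j^2/3}$. The assertions are $\sqrt2$-separated, so $\sum_j(1+\rho_j^2)e^{-\rho_j^2/12}\le C$ and (\ref{E:tail}) follows. By Lemma \ref{L:tilt} again,
$$0\le G=\sum_iq_im_i\le\tfrac12\varepsilon^2\,\E\|X\|^2-e^{-8}(1-q_0)^2.$$
Hence $q_0\to1$. Since $q_0\htheta_0=-\E[X;X\notin U_0]$, we get $b\to0$. Thus
\begin{equation}\label{E:lambda0}
|\lambda_0(x)|\le b(1+\|x\|),\qquad\mbox{and so}\qquad m_j\ge1-b(1+\rho_j)\quad(j\ne0)
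\end{equation}
by (\ref{E:merge}). If there is only one region then we are done. Otherwise let $\rho$ be the smallest $\rho_j$ with $j\neq0$. Then $1-b(1+\rho)\le\varepsilon^2\rho^2/2$, so $\rho\to\infty$. From $1-q_0=\sum_{j\ne0}q_j$, $q_0\htheta_0=-\sum_{j\ne0}q_j\htheta_j$ and (\ref{E:tail}) we have $b\le Ce^{-\rho^2/4}$. Therefore $b(1+\rho)\to0$, which forces $\rho\ge1/\varepsilon$ and makes $b$ negligible. The first bound in Lemma \ref{L:tilt} now gives
$K(\rho)\ge\log(\sqrt{2\pi}\rho)-o(1)>\ell\ge K(R_0)$, so $\rho>R_0$.
\end{proof}

Call $\htheta_j$ a \emph{shell assertion} if $j\ne0$ and $\rho_j\le2R_0$. For such $j$, let $e_j=\htheta_j/\rho_j$, define $\tau_j$ by $p(\tau_j)=q_j$, and let $H_j=\{x\cdot e_j>\tau_j\}$. The sets $H_j$ and $U_j$ have the same mass, so
\begin{equation}\label{E:symdiff}
q_j(\mu(\tau_j)-\rho_j)=\int_{H_j\triangle U_j}|x\cdot e_j-\tau_j|\,r(x)\,dx\ge0.
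\end{equation}

\begin{lemma}\label{L:shell}
\begin{enumerate}
\item[(a)] For each shell assertion, $\rho_j$ and $\tau_j$ are $R+O(\ell/R)$, and
$$q_j=O(p_*),\qquad q_j(m_j-1)\le g_*,\qquad 1-o(\kappa)\le m_j\le m(\tau_j)\le1+O(\kappa\ell).$$
\item[(b)] For each unit vector $e$ there is a shell assertion with $\|\htheta_i-Re\|=O(\sqrt\ell)$ and
\begin{equation}\label{E:ray}
\lambda_i(se)\ge\tfrac34R(s-R)-C\ell\qquad\mbox{for all }s\ge R.
\end{equation}
\item[(c)] For a bounded prior, every assertion except $\htheta_0$ is a shell assertion. For the normal prior, any further assertion has $\rho_j\ge R/\varepsilon^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Claim 1: For each shell assertion, $\tau_j=\rho_j+O(\ell/R)$ and $\tau_j\ge R-1/R$.}
By (\ref{E:lambda0}) and (\ref{E:symdiff}), $m(\tau_j)\ge m_j\ge1-o(\kappa)$. Lemma \ref{L:tilt} applied to $H_j$ then gives
$$0\le\tfrac12(\mu(\tau_j)^2-\rho_j^2)=m(\tau_j)-m_j\le K(\mu(\tau_j)).$$
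Since $K(\rho)\le\varepsilon^2\rho^2/2$, this shows that $\mu(\tau_j)\sim\rho_j$. The right-hand side is therefore $O(\ell)$, so $\mu(\tau_j)=\rho_j+O(\ell/R)$. As $\mu$ is increasing, Lemma \ref{L:half}(a) places $\tau_j$ in $[R_0/2,3R_0]$ and gives $\tau_j=\rho_j+O(\ell/R)$. Lastly, $m(R-1/R)\le1-c\kappa$ by Lemma \ref{L:half}(b), so $\tau_j\ge R-1/R$.

{\em Claim 2: Part (b) holds.}
Let $F=\max_i\lambda_i$, so $G=\E F(X)$. Adding the assertion $\mu_*e$ with weight $p_*$ to the existing ones in (\ref{E:compare}) shows that $\E(\lambda^e-F)^+\le p_*$. Let
$$B=\{x\mid t_*<x\cdot e<t_*+10\ell/R,\ \|x^\perp\|\le3\sqrt\ell\}.$$
By Lemma \ref{L:half}(a) and (\ref{E:transverse}), $\E[(\lambda^e)^+;X\notin B]=O(\varepsilon^4p_*)=o(g_*)$. If every $\lambda_i$ with $i\ne0$ were negative on $B$ then $F\le3bR$ on $B$ by (\ref{E:lambda0}). Then (\ref{E:trial}) would give $\E(\lambda^e-F)^+\ge p_*+g_*-o(g_*)>p_*$, a contradiction. So there are $x\in B$ and $i\ne0$ with
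$$0\le\lambda_i(x)=m_i+x\cdot\htheta_i-\rho_i^2=m_i+\tfrac12\big(\|x\|^2-\rho_i^2-\|x-\htheta_i\|^2\big).$$
The first expression and $m_i\le\varepsilon^2\rho_i^2/2$ give $\rho_i\le(1+o(1))\|x\|$. So $\htheta_i$ is a shell assertion and $0\le m_i=O(\ell)$. Now $\|x\|^2=R^2+O(\ell)$, and $\rho_i^2\ge R^2-O(\ell)$ by Claim 1. The second expression therefore gives $\rho_i^2=R^2+O(\ell)$ and $\|x-\htheta_i\|^2=O(\ell)$. Hence $\|\htheta_i-Re\|^2=O(\ell)$ and $e\cdot\htheta_i=R+O(\ell/R)$. Substituting into $\lambda_i(se)=m_i+s\,e\cdot\htheta_i-\rho_i^2$ proves (\ref{E:ray}).

{\em Claim 3: Parts (a) and (c) hold.}
Suppose $\rho_j>R$ and apply (\ref{E:ray}) in the direction of $\htheta_j$. By Lemma \ref{L:tilt} and (\ref{E:merge}),
$$K(\rho_j)\ge m_j\ge\lambda_i(\htheta_j)\ge\tfrac34R(\rho_j-R)-C\ell.$$
On the other hand $K(\rho_j)\le\frac23R(\rho_j-R)+C\ell$. This holds always for a bounded prior, and it holds for the normal prior when $\rho_j<R/\varepsilon^2$. In these cases we conclude that $\rho_j\le R+O(\ell/R)$, which proves (c). With Claim 1, it also locates $\rho_j$ and $\tau_j$ as in (a). The rest of (a) follows from Lemma \ref{L:half}, since $q_j\le p(R-1/R)=O(p_*)$, $q_j(m_j-1)\le g(\tau_j)$ and $m(\tau_j)-m(R)=O(\ell^2/R^2)$.
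\end{proof}

The key step is the following improvement of (\ref{E:merge}). It applies to every shell assertion, however small its coding probability, and this is what allows us to count them all.

\begin{lemma}\label{L:wall}
For distinct shell assertions,
$$\lambda_j(\htheta_j)-\lambda_i(\htheta_j)\ge(2-o(1))\sqrt\ell\;\|\htheta_i-\htheta_j\|.$$
Consequently $\|\htheta_i-\htheta_j\|\ge(4-o(1))\sqrt\ell$, and the angle between $e_i$ and $e_j$ is at least $(1-o(1))\omega$.
\end{lemma}

\begin{proof}
Let $v=\htheta_i-\htheta_j$ and let $D=(\lambda_j(\htheta_j)-\lambda_i(\htheta_j))/\|v\|$, the distance from $\htheta_j$ to the hyperplane $\{\lambda_i=\lambda_j\}$. Fix $\eta\in(0,1)$ and suppose that $D\le(2-2\eta)\sqrt\ell$. By (\ref{E:merge}) and Lemma \ref{L:shell}(a), $D=\|v\|/2+O(\ell)/\|v\|$, so $\|v\|=O(\sqrt\ell)$. Hence
$$v\cdot e_j=\frac{\rho_i^2-\rho_j^2-\|v\|^2}{2\rho_j}=o(1).$$
Since $\|v\|\ge\sqrt2$, we can write $v=o(1)e_j+(1-o(1))\|v\|e'$ with $e'\perp e_j$ a unit vector. Then $\lambda_i(x)-\lambda_j(x)=v\cdot(x-\htheta_j)-D\|v\|$ is positive on
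$$S=\{x\mid1/R<x\cdot e_j-\tau_j<2/R,\ x\cdot e'\ge(2-\eta)\sqrt\ell\},$$
so $S\subseteq H_j\setminus U_j$. By Lemma \ref{L:half}(a) and (\ref{E:transverse}), $S$ has mass at least $q_j\varepsilon^{(2-\eta)^2/2+o(1)}$. So (\ref{E:symdiff}) gives
$$m(\tau_j)-m_j\ge\rho_j(\mu(\tau_j)-\rho_j)\ge\varepsilon^{(2-\eta)^2/2+o(1)}.$$
But the left-hand side is $O(\kappa\ell)=\varepsilon^{2+o(1)}$ by Lemma \ref{L:shell}(a), which is a contradiction for small $\varepsilon$. This proves the first inequality. Adding it to the same inequality with $i$ and $j$ exchanged proves the second. The bound on the angle follows because $\rho_i$ and $\rho_j$ are $R+o(1)$.
\end{proof}

\section{The number of regions}
\label{S:number}

Let $A(\gamma)$ be the largest number of unit vectors in $\R^d$ whose pairwise angles are at least $\gamma$. Let $\delta_{d-1}$ be the greatest density of a packing of $\R^{d-1}$ by equal balls. It is known \cite{hamkins} that, as $\gamma\to0$,
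\begin{equation}\label{E:codes}
A(\gamma)\sim c_d\left(\frac2\gamma\right)^{d-1},\qquad
c_d\defeq\delta_{d-1}\,\frac{\mbox{area of the unit sphere in }\R^d}{\mbox{volume of the unit ball in }\R^{d-1}}.
\end{equation}

\begin{theorem}\label{T:main}
Let $d\ge2$. For small $\varepsilon$, the most probable region $U_0$ of any SMML estimator is a bounded polytope whose boundary lies within $O(\ell/R)$ of the sphere $\|x\|=R$. It has exactly one facet for each shell assertion. The number $N$ of these satisfies
$$N\sim A(\omega)\sim\begin{cases}
c_d\left(\dfrac{1}{\sqrt2\,\varepsilon}\right)^{d-1}&\mbox{for the normal prior,}\\[3mm]
c_d\left(\dfrac{\sqrt{\log(1/\varepsilon)}}{2\varepsilon}\right)^{d-1}&\mbox{for a bounded prior.}
\end{cases}$$
The directions of the shell assertions have pairwise angles at least $(1-o(1))\omega$, so they form an asymptotically optimal spherical code. The saving is $G\sim Ng_*$. For a bounded prior, the estimator has exactly $N+1$ regions.
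\end{theorem}

\begin{proof}
The last statement is Lemma \ref{L:shell}(c). Lemma \ref{L:wall} gives the bound on the angles, so $N\le(1+o(1))A(\omega)$ by (\ref{E:codes}). Also $N\ge1$ by Lemma \ref{L:shell}(b). Claims 1 and 2 below therefore imply $N\sim A(\omega)$ and $G\sim Ng_*$.

{\em Claim 1: $G\le(1+o(1))Ng_*$.}
We have $q_0\log q_0\le-q_0(1-q_0)\le-(1-b)\sum_{j\ne0}q_j$ and $q_0\rho_0^2\le b\sum_{j\ne0}q_j\rho_j$. Therefore
$$G=\sum_iq_im_i\le\sum_{j\ne0}q_j\big(m_j-1+b(1+\rho_j)\big).$$
By Lemma \ref{L:shell}(a), each shell assertion contributes at most $g_*+O(bRp_*)=(1+o(1))g_*$. By (\ref{E:tail}), the others together contribute at most $Ce^{-R_0^2}=o(g_*)$.

{\em Claim 2: $G\ge(1-o(1))A(\omega)g_*$.}
Fix $\eta>0$ and choose $M=A((1+\eta)\omega)$ unit vectors $n_k$ with pairwise angles at least $(1+\eta)\omega$. The open circular cones $C_k$ with axes $n_k$ and half-angle $(1+\eta)\omega/2$ are disjoint. Apply (\ref{E:compare}) to the point $0$ with weight $1$ and the points $\mu_*n_k$ with weight $p_*$ each. This gives
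$$G\ge\sum_{k=1}^M\E[\lambda^{n_k}(X)^+;X\in C_k]-Mp_*.$$
A point outside $C_k$ with $x\cdot n_k>t_*$ is at distance at least $t_*\tan((1+\eta)\omega/2)\ge(2+\eta)\sqrt\ell$ from the axis. Given $X\cdot n_k$, such a distance has probability $o(\kappa)$ by (\ref{E:transverse}). So (\ref{E:trial}) gives
$$G\ge M(p_*+g_*)(1-o(\kappa))-Mp_*=(1-o(1))Mg_*.$$
The claim follows from (\ref{E:codes}) on letting $\eta\to0$.

{\em Claim 3: $U_0$ has the stated form.}
For $j\ne0$ we have $\lambda_j(x)\le m_j+\rho_j(\|x\|-\rho_j)$. By Lemma \ref{L:shell}, this is less than $-1$ when $\|x\|\le R-C\ell/R$. For an assertion beyond the shell, it is less than $-1$ whenever $\|x\|\le2R$. So by (\ref{E:lambda0}), $U_0$ contains the ball of radius $R-C\ell/R$. By (\ref{E:ray}), $U_0$ misses the sphere of radius $R+C\ell/R$ for large $C$. Being convex, it lies inside this sphere, and only shell assertions can contribute facets.

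For a shell assertion $\htheta_j$ we have $m_j=1+o(1)$, so $\lambda_j=\lambda_0$ at some point of the segment $[0,\htheta_j]$ within $O(1/R)$ of $\htheta_j$. By Lemma \ref{L:wall}, $\lambda_j>\lambda_i$ near this point for all other shell assertions. Hence $\{\lambda_j=\lambda_0\}$ contains a facet of $U_0$, and these facets are distinct.
\end{proof}

\begin{remark}
The constant $c_d$ is known explicitly for $d=2,3$, and for $d=4,9,25$ by \cite{hales,viazovska,ckmrv}. For the normal prior, $U_0$ has asymptotically $\pi/(\sqrt2\varepsilon)$ sides when $d=2$ and $\pi/(\sqrt3\varepsilon^2)$ facets when $d=3$. In general, finding the saving to within a factor $1+o(1)$ is equivalent to finding $\delta_{d-1}$.
\end{remark}

\begin{remark}
For the normal prior the saving can be made explicit. Let $T$ be the larger root of $\exp(\varepsilon^2T^2/2)=\sqrt{2\pi}\,T$ and let $\bar\Phi$ be the standard normal tail function. If $t^2=(1+\varepsilon^2)(T^2+2s)$ with $s$ bounded, the expansion of Mills' ratio gives $m(t)-1=\varepsilon^2(1+s+o(1))$ and $p(t)\sim e^{-s}\bar\Phi(T)$. By Lemma \ref{L:half}, $R$ and hence $t_*$ correspond to bounded $s$. Maximizing $(1+s)e^{-s}$ gives $g_*\sim\varepsilon^2\bar\Phi(T)$, so
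$$G\sim 2^{-(d-1)/2}\,c_d\,\varepsilon^{3-d}\,\bar\Phi(T).$$
This is a low-rate counterpart, for a normal source, of Zador's high-rate formula for entropy-constrained vector quantization \cite{gray}. The packing density of $\R^{d-1}$ takes the place of the quantization constant of $\R^d$.
\end{remark}

\begin{remark}
There is no conflict with the limiting case $\varepsilon=0$. The regions other than $U_0$ have negligible total probability, and they recede to infinity as they multiply. Their assertions lie far outside the support of a bounded prior, so it matters that assertions may range over the whole natural parameter space, as they do in \cite{dowty2}.
\end{remark}

\section{SMML estimators in the plane}
\label{S:plane}

In this section $d=2$ and the prior is bounded. We will write the saving as the energy of a ring of particles with nearest-neighbour interactions and then use strict concavity. This is a standard route to crystallization in one dimension (see \cite{blanc}). The main work is to show that every optimum lies where the concavity holds, and for this we follow \cite{dowty2} in using both the first and second variations.

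For an affine function $\Lambda(x)=\sigma(x\cdot n-t)$ with $\sigma>0$ and $\|n\|=1$, define
$$w\defeq\exp(\tfrac12\sigma^2-\sigma t),\qquad u(t,\sigma)\defeq\E\Lambda(X)^+-w.$$
For two such functions whose directions $n,n'$ make an angle $\gamma$, define
$$W(t,t',\sigma,\sigma',\gamma)\defeq\E\min(\Lambda(X)^+,\Lambda'(X)^+).$$

\begin{lemma}\label{L:derivs}
Suppose that $t$ and $t'$ are $R+O(\ell/R)$, that $\sigma-t$ and $\sigma'-t'$ are $O(1/R)$, that $\gamma\asymp\omega$, and that $t-t'\cos\gamma$ and $t'-t\cos\gamma$ are at least $c\ell/R$. Put $h=R(t-t_*)$.
\begin{enumerate}
\item[(a)] Both $\log w$ and $\log W$ are $\log p_*+O(\ell)$. If $h=O(1)$ then $w\asymp p_*$.
\item[(b)] We have $u\le g_*$, $u_{\sigma\sigma}\sim-w$, $u_{t\sigma}=O(w)$ and
$$u_t/R=-\kappa w\big(h+o(1+|h|)\big),\qquad u_{tt}/R^2=\kappa w\big(h-1+o(1+|h|)\big).$$
\item[(c)] In the co-ordinates $y=(Rt,Rt',\sigma,\sigma',R\sqrt\ell\,\gamma)$,
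$$\nabla\log W=-(\alpha,\alpha',0,0,\nu)+o(1),\qquad\mathrm{Hess}(\log W)=o(1),$$
where $c\le\alpha,\alpha'\le1-c$ and $\nu\asymp1$.
\end{enumerate}
\end{lemma}

\begin{proof}
This is proved in Appendix \ref{S:proofs}.
\end{proof}

\begin{theorem}\label{T:plane}
Let $d=2$, let the prior be bounded and let $\varepsilon$ be sufficiently small. Then every SMML estimator has $\htheta_0=0$, and its other $N\sim\pi\sqrt{\log(1/\varepsilon)}/(2\varepsilon)$ assertions have equal coding probabilities and form a regular polygon centred at $0$. So $U_0$ is a regular $N$-gon, and the other regions are cut from its exterior by the rays from $0$ through its vertices. Any two SMML estimators with the same $N$ differ by a rotation.
\end{theorem}

\begin{proof}
For $j=1,\ldots,N$ write
$$\Lambda_j(x)\defeq\lambda_j(x)-\lambda_0(x)=\sigma_j(x\cdot n_j-t_j),\qquad n_j=(\cos\phi_j,\sin\phi_j).$$
Order the assertions so that $\phi_1<\cdots<\phi_N<\phi_{N+1}\defeq\phi_1+2\pi$, let $\gamma_j=\phi_{j+1}-\phi_j$, and read other indices cyclically. Then $\htheta_j=\htheta_0+\sigma_jn_j$ and $q_j/q_0=w_j\exp(\sigma_jn_j\cdot\htheta_0)$. So the assertions and coding probabilities are parameterized by $\xi=(\htheta_0,(t_j,\sigma_j,\phi_j)_j)$. With its best partition, any such $\xi$ has saving
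\begin{equation}\label{E:saving}
\E\max(0,\Lambda_1,\ldots,\Lambda_N)-\tfrac12\|\htheta_0\|^2-\log(1+S),\qquad S\defeq\sum_jw_j\exp(\sigma_jn_j\cdot\htheta_0).
\end{equation}

At the SMML estimator, $\htheta_0$ is negligible and $\Lambda_j(\htheta_j)=1+o(1)$. So $\sigma_j-t_j\sim1/R$ and $t_j=R+O(\ell/R)$. Lemmas \ref{L:shell}(b) and \ref{L:wall} give $\gamma_j\asymp\omega$. The point $t_jn_j$ is within $O(1/R)$ of $\htheta_j$ and $\Lambda_j$ vanishes there, so Lemma \ref{L:wall} also gives
\begin{equation}\label{E:sides}
\sigma_i(t_i-t_j\,n_i\cdot n_j)=-\Lambda_i(t_jn_j)\ge(8-o(1))\ell\qquad(i\ne j).
\end{equation}
Hence Lemma \ref{L:derivs} applies to each pair $\Lambda_j,\Lambda_{j+1}$. Write $u_j$ and $W_j$ for the corresponding values of $u$ and $W$.

{\em Claim 1: Near an SMML estimator, (\ref{E:saving}) equals}
$$\Gamma(\xi)\defeq\sum_j(u_j-W_j)-\tfrac12\|\htheta_0\|^2+\mathcal E,\qquad\mathcal E\defeq\sum_jw_j-\log(1+S).$$
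Exchanging $i$ and $j$ in (\ref{E:sides}) and using $\sigma_k-t_k=O(1/R)$ shows that $\sigma_i\,n_i\cdot n_j<\sigma_j$. This inequality and $\Lambda_i(t_jn_j)<0$ persist for nearby $\xi$. Together they show that, for every $s\ge0$, the point $(t_j+s/\sigma_j)n_j$ has $\Lambda_j=s$ and $\Lambda_i<s$ for all $i\ne j$. So the bounded convex polygon $\{\max_j\Lambda_j\le s\}$ has $N$ sides, in the cyclic order of their normals. The sides visible from a point $x$ are those with $\Lambda_j(x)>s$. They are consecutive, and not all sides are visible. Therefore
$$1_{\{\max_j\Lambda_j>s\}}=\sum_j1_{\{\Lambda_j>s\}}-\sum_j1_{\{\Lambda_j>s,\ \Lambda_{j+1}>s\}}.$$
Integrating over $s>0$ and taking expectations proves the claim.

So every SMML estimator is a local maximum of $\Gamma$. To control $\mathcal E$, write it as $(\sum_jw_j-S)+(S-\log(1+S))$. Suppose that $\htheta_0$ is negligible and that Lemma \ref{L:derivs} applies to all adjacent pairs. Since $N$, $R$ and $w_j/p_*$ are $O(\varepsilon^{-C})$ and $p_*$ is negligible, direct differentiation gives the following bounds.
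\begin{itemize}
\item $\mathcal E/p_*$ and its first two derivatives in the variables $t_j,\sigma_j,\phi_j$ are negligible.
\item The second derivatives of $\mathcal E$ which involve $\htheta_0$ are $O(p_*\varepsilon^{-C})$.
\end{itemize}

{\em Claim 2: At an SMML estimator, $W_j=o(\kappa p_*)$ and $h_j\defeq R(t_j-t_*)=o(1)$ for all $j$.}
The equations $\partial\Gamma/\partial\phi_j=0$ show that the $N$ numbers $\partial W_j/\partial\gamma_j$ agree up to negligible multiples of $p_*$. So $\max_jW_j\le C\min_jW_j$ by Lemma \ref{L:derivs}(a) and (c). Since $u_j\le g_*$, Theorem \ref{T:main} gives $\sum_jW_j\le Ng_*-G+\mathcal E=o(Ng_*)$. This proves the first statement.

Now fix $j$. Let $\alpha_-$ and $\alpha_+$ be the coefficients in Lemma \ref{L:derivs}(c) which belong to $t_j$ in $W_{j-1}$ and $W_j$. Put
$$a=\frac{\alpha_-W_{j-1}+\alpha_+W_j}{\kappa w_j}>0.$$
The conditions $\partial\Gamma/\partial t_j=0$ and $\partial^2\Gamma/\partial t_j^2\le0$ become
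\begin{eqnarray*}
h_j+o(1+|h_j|)&=&(1+o(1))a,\\
h_j-1+o(1+|h_j|)&\le&(1+o(1))\frac{\alpha_-^2W_{j-1}+\alpha_+^2W_j}{\kappa w_j}\ \le\ (1-c)a.
\end{eqnarray*}
The first gives $h_j\ge-o(1)$, and the two together give $h_j\le C$. Hence $w_j\asymp p_*$, so $a=o(1)$ by the first statement, and so $h_j=o(1)$.

{\em Claim 3: If $\xi$ and $\xi'$ describe SMML estimators with the same $N$ and the same $\sum_j\phi_j$, then $\xi=\xi'$.}
Along the segment from $\xi$ to $\xi'$ we have $h_j=o(1)$, $\sigma_j-t_j=O(1/R)$ and $\gamma_j\asymp\omega$, and $\htheta_0$ is negligible. These conditions imply that $t_j-t_{j+1}\cos\gamma_j$ and $t_{j+1}-t_j\cos\gamma_j$ are both of order $\ell/R$, so Lemma \ref{L:derivs} applies wherever they hold. By part (c), $W$ decreases with $\gamma$, and it changes by a factor $1+o(1)$ when the other co-ordinates of $y$ change by $o(1)$. So on the segment, $W_j$ is at most $1+o(1)$ times the larger of its values at the two ends. In particular it remains $o(\kappa p_*)$.

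Let dots denote derivatives along the segment. Since $\kappa R^2\sim\ell\to\infty$, Lemma \ref{L:derivs}(b) gives
$$\ddot u_j\le-cp_*\big(\kappa R^2\dot t_j^2+\dot\sigma_j^2\big).$$
By Lemma \ref{L:derivs}(c), $\ddot W=W\big((\dot y\cdot\nabla\log W)^2+o(\|\dot y\|^2)\big)$, so
$$\ddot W_j\ge cW_jR^2\ell\,\dot\gamma_j^2-CW_j\big(R^2\dot t_j^2+R^2\dot t_{j+1}^2+\dot\sigma_j^2+\dot\sigma_{j+1}^2\big).$$
In $\sum_j(\ddot u_j-\ddot W_j)$, the last term here is absorbed by the $\ddot u_j$ because $W_j=o(\kappa p_*)$. Also $W_j\ge p_*\varepsilon^C$, and $\sum_j\dot\phi_j^2\le N^2\sum_j\dot\gamma_j^2$ because $\sum_j\dot\phi_j=0$. Writing $\zeta=(\dot t_j,\dot\sigma_j,\dot\phi_j)_j$ and $v=\htheta_0'-\htheta_0$, and including the bounds on $\mathcal E$, we obtain
$$\ddot\Gamma\le-p_*\varepsilon^{C}\|\zeta\|^2-\|v\|^2+p_*\varepsilon^{-C}\big(\|\zeta\|\,\|v\|+\|v\|^2\big).$$
As $p_*$ is negligible, this is strictly negative unless $\zeta$ and $v$ vanish. But $\dot\Gamma=0$ at both ends of the segment, so the claim follows.

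Any estimator can be rotated to have a prescribed $\sum_j\phi_j$, so Claim 3 proves the last statement of the theorem. Finally, let $\xi'$ be obtained from $\xi$ by rotating through $-2\pi/N$ and shifting the labels by one, so that $(t_j',\sigma_j',\phi_j')=(t_{j+1},\sigma_{j+1},\phi_{j+1}-2\pi/N)$. This is an SMML estimator with the same $\sum_j\phi_j$, so $\xi'=\xi$. The estimator is therefore invariant under rotation through $2\pi/N$, which gives the stated form.
\end{proof}

\begin{remark}
Theorem \ref{T:plane} concerns global optima over all measurable partitions, and it reduces their calculation to the choice of one integer $N$ and two real numbers $t$ and $\sigma$. We do not claim exact symmetry for the normal prior, where the assertions beyond the shell would also have to be controlled.
\end{remark}

\section{Summary}
\label{S:summary}

We examined SMML estimators for a $d$-dimensional normal mean as a rotation-invariant prior shrinks to a point. A remote assertion earns only slightly more than it costs, so it must keep nearly all of its half-space, and this makes such assertions behave like hard balls of diameter $4\sqrt{\log(1/\varepsilon)}$ on a large sphere. As a result, the number of facets of the central region and the code length saved are both asymptotically proportional to the sphere-packing density of $\R^{d-1}$. For bounded priors this gives the total number of regions, which diverges. For bounded priors in the plane, we also showed that the optimal partition has exactly the symmetry of a regular polygon.

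\appendix
\section{Proofs of technical lemmas}
\label{S:proofs}

\begin{proof}[Proof of Lemma \ref{L:half}]
Differentiating $r_1$ under the integral sign gives Tweedie's formula
\begin{equation}\label{E:tweedie}
r_1'(t)=-(t-\beta(t))\,r_1(t).
\end{equation}
For the normal prior, $\beta(t)=\varepsilon^2t/(1+\varepsilon^2)$. For a bounded prior, $\beta(t)/\varepsilon$ is the mean of $Y_1=Y\cdot e$ after weighting by $\exp(\varepsilon tY_1-\varepsilon^2Y_1^2/2)$. The essential supremum of $Y_1$ is $1$ and $\varepsilon R_0\to\infty$, so $\beta(t)\sim\varepsilon$ uniformly for $t\ge R_0/2$. In both cases $\beta(t)=o(t)$ uniformly for $t\ge R_0/2$, and $t\beta(t)\asymp\ell$ on $[R_0/2,3R_0]$.

By (\ref{E:tweedie}), $r_1(t+s/t)/r_1(t)$ is at most $e^{-s/2}$ and tends to $e^{-s}$ uniformly for bounded $s$. Dominated convergence gives (a) and $z\sim t$.

Let $\E_t$ and $\mathrm{Var}_t$ denote the mean and variance given $X_1>t$. Integrating (\ref{E:tweedie}) over $(t,\infty)$ against the functions $1$ and $x-t$ gives
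$$z=\mu-\E_t\beta(X_1),\qquad\mu(\mu-t)+\mathrm{Var}_tX_1=1+\E_t[(X_1-t)\beta(X_1)].$$
Also $\mu'=z(\mu-t)$, so
\begin{equation}\label{E:mprime}
m'=z\big(\mu(\mu-t)-1\big)=z\big(\E_t[(X_1-t)\beta(X_1)]-\mathrm{Var}_tX_1\big).
\end{equation}
By (a), $\E_t\beta(X_1)\sim\beta(t)$, $\E_t[(X_1-t)\beta(X_1)]\sim\beta(t)/t$ and $\mathrm{Var}_tX_1\sim1/t^2$. Since $t\beta(t)\to\infty$, (b) follows.

Part (a) also gives $\mu^2=t^2+2+o(1)$, so
$$m(t)=\log\E\exp\big(t\,\theta\cdot e-\tfrac12(\theta\cdot e)^2\big)-\log t+O(1).$$
Therefore $m(sR_0)/\ell$ tends to $s^2-1$ for the normal prior and to $s-1$ for a bounded prior. As $m$ is strictly increasing on the interval, this proves (c).

For (d), note that $g\le0$ on $[R_0/2,R]$. On $(R,3R_0]$ we have $m-1\asymp\ell(t-R)/R$ by (b). So $g'=p\,(m'-z(m-1))$ is positive when $0<t-R<c/R$ and negative when $t-R>C/R$. Hence $t_*-R\asymp1/R$, $m_*-1\asymp\kappa$ and $p_*=\exp(m_*-\mu_*^2/2)\asymp e^{-R^2/2}$. Lastly, $g'(t_*)=0$ and (\ref{E:mprime}) give $m_*=\mu_*(\mu_*-t_*)$.
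\end{proof}

\begin{proof}[Proof of Lemma \ref{L:derivs}]
For a bounded prior, $\kappa\sim\varepsilon/R$ and $R^{-2}=o(\kappa)$. We have
$$\log w=-\tfrac12t^2+\tfrac12(\sigma-t)^2=-\tfrac12t^2+o(\kappa),$$
which gives the statements about $w$ in (a). Next,
$$u=p(t)\big(\log w+\sigma\mu(t)-\tfrac12\sigma^2\big)-w\le g(t)\le g_*,$$
as is seen by maximizing over $w$ and $\sigma$ separately. Differentiating $u=\sigma\E(X_1-t)^+-w$ gives
$$u_t=\sigma(w-p),\qquad u_{tt}=\sigma(zp-\sigma w),$$
$$u_{t\sigma}=w-p+\sigma(\sigma-t)w,\qquad u_{\sigma\sigma}=-\big(1+(\sigma-t)^2\big)w.$$
By Lemma \ref{L:half}, the function $\log p(t)+t^2/2$ has derivative $t-z\sim\kappa R$, and its value at $t_*$ is $(\mu_*-t_*)^2/2=o(\kappa)$. Therefore
$$\log(p/w)=\kappa\big(h+o(1+|h|)\big)=o(1),\qquad z/\sigma=1-(1+o(1))\kappa.$$
Substituting these proves (b).

We now turn to $W$. Write $r(x)=\exp(-\Psi(\|x\|^2/2))$. We have $\nabla\log r=-x+\E[\theta\mid X=x]$ and $\mathrm{Hess}(\log r)=-I+\mathrm{Var}(\theta\mid X=x)$. Since $\|\theta\|\le\varepsilon$, it follows that $\Psi'=1+o(1)$ and $\Psi''=o(1)$ uniformly for $\|x\|\ge R/2$. The point with $x\cdot n=t$ and $x\cdot n'=t'$ has
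$$\tfrac12\|x\|^2=V(t,t',\gamma)\defeq\frac{t^2+t'^2-2tt'\cos\gamma}{2\sin^2\gamma}.$$
The gradient of $V$ with respect to $y$ is $(\alpha,\alpha',0,0,\nu)$, where
$$\alpha=\frac{t-t'\cos\gamma}{R\sin^2\gamma},\qquad\alpha'=\frac{t'-t\cos\gamma}{R\sin^2\gamma},\qquad\nu=\alpha\alpha'\,\frac{R\sin\gamma}{\sqrt\ell}.$$
By hypothesis $R\sin\gamma\asymp\sqrt\ell$ and $\alpha,\alpha'\ge c$. Also $\alpha+\alpha'=(t+t')/(R(1+\cos\gamma))\to1$. So $\alpha$, $\alpha'$ and $\nu$ have the stated sizes. Differentiating these formulae shows that the first two $y$-derivatives of $\alpha$, $\alpha'$, $\nu$ and $\log(\sigma\sigma'\sin\gamma)$ are $O(1/\ell)$.

Taking $a=\Lambda(x)$ and $a'=\Lambda'(x)$ as variables of integration gives
\begin{equation}\label{E:W}
W=\frac1{\sigma\sigma'\sin\gamma}\int_0^\infty\!\!\int_0^\infty\min(a,a')\,e^{-\Psi(V+J)}\,da\,da',
\end{equation}
where
$$J=\frac{R\alpha a}{\sigma}+\frac{R\alpha'a'}{\sigma'}+V\!\left(\frac a\sigma,\frac{a'}{\sigma'},\gamma\right).$$
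Put $s=1+a+a'$. The last term of $J$ is non-negative and $O(s^2/\ell)$, and the first two $y$-derivatives of $J$ are $O(s^2/\ell)$. In particular
$$c(a+a')\le\Psi(V+J)-\Psi(V)\le Cs^2.$$
So the integral in (\ref{E:W}) is of order $e^{-\Psi(V)}$, and the probability measure $P$ proportional to its integrand has bounded moments of each order. Now $2V=t^2+(\alpha'R\sin\gamma)^2=R^2+O(\ell)$ and $\log r(x)=-\|x\|^2/2+O(1+\varepsilon\|x\|)$. Hence $\log W=-R^2/2+O(\ell)$, which completes (a).

By the chain rule, the exponent $L=\Psi(V+J)$ satisfies
$$\nabla L=\nabla V+o(1)s^2,\qquad\mathrm{Hess}(L)=o(1)s^4$$
uniformly in $a$ and $a'$. Differentiating (\ref{E:W}) under the integral sign therefore gives
\begin{eqnarray*}
\nabla\log W&=&-\E_P\nabla L+o(1)\ =\ -\nabla V+o(1),\\
\mathrm{Hess}(\log W)&=&\mathrm{Var}_P(\nabla L)-\E_P\,\mathrm{Hess}(L)+o(1)\ =\ o(1),
\end{eqnarray*}
and this proves (c).
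\end{proof}

\end{document}
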